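# FIXED ORTHONORMAL BASES FOR ALL TIME–FREQUENCY ASPECT RATIOS AND APPLICATION TO ESTIMATION OF GAUSSIAN EVOLUTIONARY SPECTRA

Claude

*Autonomous unpublished manuscript*

A segmented periodogram fixes the ratio of time resolution to frequency resolution, and Neumann and von Sachs introduced the pre-periodogram to avoid this. We construct one data-independent orthonormal basis of $\mathbb R^T$ which serves all ratios at once. For Gaussian locally stationary series, a wavelet estimator that sees only the $T$ squared coefficients in this basis attains their rates, adaptively over anisotropic Sobolev classes. No estimator based on the untapered periodograms of disjoint segments of one length does so.

We also determine how good a fixed basis can be. For Gaussian series in a shrinking neighborhood of white noise, and anisotropic Sobolev ellipsoids of all positive orders, the best attainable minimax risks are described by a probability measure on $[0,1]$. The smallest possible worst-case ratio to the minimax risk for the full data is asymptotically $3^{1/3}$.

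*Key words and phrases.* Evolutionary spectrum, anisotropic smoothness, time–frequency tiling, uncertainty principle, wavelet thresholding, Pinsker bound.

**1. Introduction.** A nonstationary record may contain transients, which call for a short analysis window, and narrow spectral peaks, which call for a long one. Estimators built from periodograms on segments of length $N$ [Dahlhaus (1997), von Sachs and Schneider (1996)] settle this conflict in advance. Neumann and von Sachs (1997), cited below as NvS, removed the parameter $N$ by thresholding the tensor product wavelet coefficients of a pre-periodogram. For smoothness $m_1$ in time and $m_2$ in frequency they obtained the rate $(\log T/T)^{\vartheta}$, where

$$\vartheta=\frac{2m_1m_2}{2m_1m_2+m_1+m_2}.$$

Later methods search for a best local cosine basis [Mallat, Papanicolaou and Zhang (1998)], smooth the pre-periodogram adaptively [van Delft and Eichler (2015)] or weight several window lengths by the data [Mittal et al. (2026)]. They all examine each part of the time–frequency plane at several resolutions.

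In this paper we ask whether that is necessary. We fix an orthonormal basis $B$ of $\mathbb R^T$ before seeing the series $X$, and retain only the *energies* $Y_b=(b'X)^2$, $b\in B$. We first study which resolutions these can represent. A window of length $T^{1-x}$ resolves details of size $T^{-\alpha}$ in time and $T^{-\beta}$ in frequency when $\alpha<x<1-\beta$. With many replicates one could draw $x$ afresh from a distribution $\nu$, and a fraction $\nu(\alpha,1-\beta)$ of the replicates would be useful. We show that one basis, applied to one realization, asymptotically achieves this fraction at all locations and for all $(\alpha,\beta)$. Conversely, no sequence of bases, localized or not, does better than some $\nu$.

For Gaussian series this has two consequences. The rates of NvS can be obtained from the energies of a fixed basis, although a single segment length loses a power of $T$. And near white noise, the least possible worst-case inflation of the asymptotic minimax risk over all anisotropic Sobolev ellipsoids is exactly $3^{1/3}=1.442\ldots$. We know of no earlier basis with this adaptivity, and of no earlier lower bound for this problem covering arbitrary bases. The construction is asymptotic, and we make no claim about moderate sample sizes.

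Several ingredients come from elsewhere. Bases for prescribed tilings go back to Coifman and Meyer (1991) and Herley, Kovačević, Ramchandran and Vetterli (1993); what is new here is the tiling. Its elimination rule is the pivotal method of survey sampling [Deville and Tillé (1998)]. The converse uses Siebert's identity from radar theory, by which a squared ambiguity function is its own Fourier transform. The bound on Fisher information uses the identity of Callen (1963) for the Ising model. An analogous trade-off between incompatible quantum measurements, with many copies available, is studied by Chen, Gong and Ye (2024).

Section 2 contains the construction and its converse, and Section 3 the statistical results. All proofs are given in Section 4.

**2. The resolution of a fixed basis.**

2.1. *Spectra and matrices.* Spectra are functions $f(u,v)$ on $[0,1]^2$, where $u$ is rescaled time and $\pi v$ is frequency. They are extended evenly and with period 2 in $v$, and standard white noise has $f=1$. We write $\|\cdot\|$ for the $L_2$-norm and $e(x)=\exp(2\pi ix)$. For a matrix with $T$ rows, $\|M\|_{\rm op}$ is the operator norm, $\|M\|_F$ the Frobenius norm and $|M|_T=T^{-1/2}\|M\|_F$, with inner product $\langle\cdot,\cdot\rangle_T$.

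Let $\bar f(t,j)$ be the mean of $f$ over the pixel $((t-1)/T,t/T]\times((2j-1)/T,(2j+1)/T]$, and put

$$\operatorname{Op}(f)_{tt'}=T^{-1}\sum_{j\in\mathbb Z_T}\bar f(t,j)\,e(j(t-t')/T).$$

This is the matrix of local covariances belonging to $f$. It is real for real $f$, and $|\operatorname{Op}f|_T\le\|f\|$ by Parseval's identity.

For an orthonormal basis $B$ of $\mathbb R^T$, let $DM=\sum_{b\in B}(b'Mb)\,bb'$ be the orthogonal projection onto the matrices diagonal in $B$. The means of the energies reveal a perturbation $h$ of the spectrum through $D\operatorname{Op}h$. Near white noise their joint distribution reveals essentially nothing more.

PROPOSITION 2.1. *Let $X\sim N(0,\Sigma_\theta)$ be a smooth one-parameter family. Wherever $\|\Sigma_\theta-I\|_{\rm op}\le\eta\le1/2$, the Fisher information of the energies in any orthonormal basis is at most*

$$\frac T2\Big(|D\dot\Sigma_\theta|_T+C\eta|\dot\Sigma_\theta|_T\Big)^2,$$

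*where $C$ is an absolute constant.*

2.2. *The construction and its converse.* For $\alpha,\beta\ge0$ we say that $h$ has *resolution* $(\alpha,\beta)$ if $\|\partial_uh\|\le T^\alpha\|h\|$ and $\|\partial_vh\|\le T^\beta\|h\|$. An interval $[x,y]$ with $x>y$ is empty.

THEOREM 2.1. *For every probability measure $\nu$ on $[0,1]$ there are orthonormal bases $B_T^\nu$ of $\mathbb R^T$ and numbers $\varepsilon_T\to0$ with the following property. If $h$ is a sum of at most $\log^3T$ mutually orthogonal real functions $h_k$ with resolutions $(\alpha_k,\beta_k)$, then*

$$|D\operatorname{Op}h|_T^2\ge\Big(\min_k\nu[\alpha_k+\varepsilon_T,\,1-\beta_k-\varepsilon_T]-\varepsilon_T\Big)\|h\|^2. \tag{2.1}$$

For uniform $\nu$, the basis thus retains a fraction $\delta-o(1)$ of the squared norm of every combination of smooth tensor product wavelets with $2^{j_1+j_2}\le T^{1-\delta}$. This is the index set used by NvS.

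For the converse we use the orthonormal basis

$$\phi_{rs}(u,v)=(\cos2\pi ru+\sin2\pi ru)\chi_s(v),\qquad r\in\mathbb Z,\ s\ge0,$$

where $\chi_0=1$ and $\chi_s(v)=\sqrt2\cos\pi sv$. Put $\iota_{rs}=|D\operatorname{Op}\phi_{rs}|_T^2$.

THEOREM 2.2. *For every sequence $(B_T)$ of orthonormal bases there are a subsequence and a probability measure $\nu$ on $[0,1]$ with the following property. Let $\alpha,\beta>0$, $\alpha+\beta<1$, and let $K_T$ be products of two intervals of positive integers, with lengths of exact orders $T^\alpha$ and $T^\beta$. Then, along the subsequence,*

$$\limsup\frac1{2\#K_T}\sum_{(r,s)\in K_T}(\iota_{rs}+\iota_{-r,s})\le\nu[\alpha,1-\beta].$$

REMARK 2.1. The absence of redundancy is what makes the problem nontrivial. The squared coefficients in a generic frame of $2T-1$ vectors determine $X$ up to sign [Balan, Casazza and Edidin (2006)], so they lose no information about a centered Gaussian law.

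**3. Estimation of evolutionary spectra from energies.** Throughout this section $X\sim N(0,\Sigma)$. For a finite-dimensional space $V$ of real functions, our substitute for the projected pre-periodogram is

$$\tilde f_V=\operatorname*{arg\,min}_{h\in V}\sum_{b\in B}\big(Y_b-b'\operatorname{Op}(h)b\big)^2. \tag{3.1}$$

3.1. *Adaptive estimation.* In our normalization the Gaussian case of the model of NvS is

$$\Sigma_{tt'}=\frac12\int_{-1}^1A(t/T,v)\overline{A(t'/T,v)}\,e^{i\pi(t-t')v}\,dv,\qquad f=|A|^2, \tag{3.2}$$

with $A(u,-v)=\overline{A(u,v)}$. Let $m_i\ge1$ be integers, $p_i\ge1$ and $m_i>1/p_i$.

ASSUMPTION 1. (a) $|A|$, the two-dimensional total variation of $A$, and its variations along all lines parallel to the axes are at most $L$;

(b) $\sup_t\sum_{t'}|\Sigma_{tt'}|\le L$;

(c) $\sum_{i=1}^2(\|f\|_{p_i}+\|\partial_i^{m_i}f\|_{p_i})\le L$.

Parts (a) and (b) are Assumption 2(a)–(c) and the Gaussian case of Assumption 5 in NvS. Part (c) is their Sobolev class.

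Let $\mu_I$, $I=(j_1,j_2,k_1,k_2)$, be the tensor products of compactly supported orthonormal $C^m$ wavelets on $[0,1]$ with $m\ge\max m_i$ vanishing moments. Put $\theta_I=\langle f,\mu_I\rangle$ and $\mathscr I_T=\{I:2^{j_1+j_2}\le T^{1-\delta}\}$, where $0<\delta<1$. Lemmas 2.2 and 2.3 of NvS give, uniformly under (c),

$$\sum_I\min\{\lambda^2,\theta_I^2\}=O(\lambda^{2\vartheta}),\qquad\sum_{I\notin\mathscr I_T}\theta_I^2=O(T^{-(1-\delta)\gamma}), \tag{3.3}$$

where $\gamma=1+2(m_1m_2-m_1/\tilde p_2-m_2/\tilde p_1)/(m_1+m_2)$ and $\tilde p_i=\min\{p_i,2\}$.

Take $V=\operatorname{span}\{\mu_I:I\in\mathscr I_T\}$. Let $\hat f$ be obtained by soft thresholding of the coefficients of $\tilde f_V$ at $\lambda=K(\log T/T)^{1/2}$.

THEOREM 3.1. *Let $\nu$ have support $[0,1]$, let $B=B_T^\nu$, and let $K$ be sufficiently large in terms of $L$, $\delta$ and $\nu$. If $\vartheta<1-\delta$ or $\vartheta\le(1-\delta)\gamma$, then, uniformly under (3.2) and Assumption 1,*

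$$\mathbb E\|\hat f-f\|^2=O\big((\log T/T)^\vartheta\big).$$

The estimator does not depend on $(m_1,m_2,p_1,p_2)$. The second condition on $\vartheta$ is the one in Theorem 3.2 of NvS.

Mixing window lengths is needed even within these classes. Cut $\{1,\dots,T\}$ into consecutive segments of length $N\le T$, the last possibly shorter, and take the real Fourier basis on each. The energies of this *segment basis* determine the segment periodograms.

PROPOSITION 3.1. *Let $p_1=p_2=p\in(1,3/2)$, let $m\ge1$ and let $L$ be sufficiently large. Consider the union of the models given by (3.2) and Assumption 1 for $(m_1,m_2)=(1,m)$ and $(m,1)$. For large $T$ and every $N$, each estimator based on the energies of the segment basis has maximal risk at least $cT^{-(12-8/p)/7}$, with $c>0$ independent of $N$ and $T$.*

As $p\downarrow1$ the exponent tends to $4/7$, whereas $\vartheta\ge3/5$ for $m\ge3$.

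3.2. *The exact price of a fixed basis.* Now let $m_1,m_2,L$ be arbitrary positive real numbers, and put

$$a_{rs}^2=1+|r|^{2m_1}+s^{2m_2},\qquad\alpha=\frac\vartheta{2m_1},\qquad\beta=\frac\vartheta{2m_2}.$$

The interval $[\alpha,1-\beta]$ has length $\vartheta$. Every nondegenerate closed subinterval of $(0,1)$ arises in this way.

Let $\eta_T=1/\log T$. The parameter set $\Theta_T$ consists of the pairs $(f,\Sigma)$ with

$$\sum a_{rs}^2\langle f-1,\phi_{rs}\rangle^2\le L,\qquad\|f-1\|_\infty\le\eta_T,$$

$$\|\Sigma-I\|_{\rm op}\le\eta_T,\qquad|\Sigma-\operatorname{Op}f|_T\le\eta_TT^{-\vartheta/2}.$$

The last condition says that $f$ describes the covariances more accurately than it can be estimated. Let $R_T$ be the minimax value of $\mathbb E\|\hat f-f\|^2$ over $\Theta_T$. Let $R_T(B)$ be the corresponding value for arbitrary measurable functions of the energies in $B$.

THEOREM 3.2. (i) *For every sequence $(B_T)$ there are a subsequence and a probability measure $\nu$ such that, along the subsequence and for all $m_1,m_2,L>0$,*

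$$\liminf R_T(B_T)/R_T\ge\nu([\alpha,1-\beta])^{-\vartheta}.$$

(ii) *For every probability measure $\nu$ on $[0,1]$ and all $m_1,m_2,L>0$,*

$$\limsup R_T(B_T^\nu)/R_T\le\nu((\alpha,1-\beta))^{-\vartheta}.$$

Optimizing over $\nu$ gives the final result.

THEOREM 3.3. *With the minimum taken over all sequences of orthonormal bases,*

$$\min_{(B_T)}\ \sup_{m_1,m_2,L>0}\ \limsup_{T\to\infty}\frac{R_T(B_T)}{R_T}=3^{1/3}.$$

*The minimum is attained by bases to which Theorem 3.1 also applies.*

REMARK 3.1. (i) The lower bounds use only time-varying moving averages of the form (3.2). Both theorems therefore remain true if $\Theta_T$ is restricted to that model.

(ii) In Theorem 3.2(ii) the basis is universal, but the estimator uses $m_1,m_2$ and $L$.

(iii) The loss in Theorem 3.3 requires rough ellipsoids to be included. If $\min m_i\ge1/2$, the point mass at $1/2$ gives the ratio 1. For orders $m_i\ge1$ it is spatial inhomogeneity that makes one segment length insufficient, as in Proposition 3.1.

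**4. Proofs.** We write $O(T^{-\infty})$ for a term that decays faster than every power of $T$. Define $(W_{rs}x)_t=e(rt/T)x_{t-s}$, with indices modulo $T$. For $(r,s)\in\mathbb Z_T^2$ these matrices form an orthonormal basis for $|\cdot|_T$. Direct calculation gives

$$W_{rs}'=e(rs/T)W_{r,-s},\qquad\operatorname{Op}\big(e(ru)\cos\pi sv\big)=\tfrac12\varpi_{rs}(W_{rs}+W_{r,-s}), \tag{4.1}$$

where the pixel averaging factor satisfies $|\varpi_{rs}|\le1$ and $\varpi_{rs}=1+O((|r|+|s|)/T)$.

We use the van Trees inequality [Gill and Levit (1995)] in the following form. If a compactly supported prior density $\Pi$ has a Lipschitz square root and $\mathcal I_k$ is the Fisher information for $\theta_k$, then

$$\mathbb E(\hat\theta_k-\theta_k)^2\ge\Big(\mathbb E\,\mathcal I_k+4\int(\partial_k\sqrt\Pi)^2\Big)^{-1}. \tag{4.2}$$

We call the second summand the prior information.

PROOF OF PROPOSITION 2.1. By rotation we may take $B$ to be the standard basis. The score of $X$ is the centered version of $\frac12X'KX$, where $K=\Sigma^{-1}\dot\Sigma\Sigma^{-1}$ and $\|K-\dot\Sigma\|_F\le C\eta\|\dot\Sigma\|_F$. The score of $Y$ is its conditional expectation given $Y$. The diagonal part $\frac12X'(DK)X$ has variance at most $\frac12(1+\eta)^2\|DK\|_F^2$. It therefore suffices to show, for $M=K-DK$, that

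$$\operatorname{var}\mathbb E(X'MX\mid Y)\le C\eta^2\|M\|_F^2. \tag{4.3}$$

Let $J$ be the off-diagonal part of $-\Sigma^{-1}$, so that $\|J\|_{\rm op}\le4\eta$. The conditional mean of $X_i$ given $|X_i|$ and all other coordinates is

$$\psi_i=X_i\tanh\big(X_i(JX)_i\big).$$

Since $(MX)_i$ does not involve $X_i$, we have $\mathbb E(X'MX\mid Y)=\mathbb E(R\mid Y)$ with $R=\psi'MX$.

The gradient of $\psi_i$ is $a_i$ times the $i$th unit vector plus $d_i$ times the $i$th column of $J$, where $|a_i|\le2|X_i(JX)_i|$ and $|d_i|\le X_i^2$. If the $y_i$ are constants or centered Gaussian variables, Hölder's inequality gives

$$\mathbb E\Big|\sum_iy_i\nabla\psi_i\Big|^2\le2\sum_i\mathbb Ey_i^2a_i^2+2\|J\|_{\rm op}^2\sum_i\mathbb Ey_i^2d_i^2\le C\eta^2\sum_i\mathbb Ey_i^2. \tag{4.4}$$

We have $\mathbb E\psi=0$. The Gaussian Poincaré inequality $\operatorname{var}F\le\|\Sigma\|_{\rm op}\mathbb E|\nabla F|^2$ and (4.4), applied to each row of $M$, give $\mathbb E|M\psi|^2\le C\eta^2\|M\|_F^2$. Finally,

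$$\nabla R=M\psi+\sum_i(MX)_i\nabla\psi_i.$$

A second application of both inequalities gives $\operatorname{var}R\le C\eta^2\|M\|_F^2$, which implies (4.3). □

Theorem 2.1 rests on two lemmas. Given an integer $Q$, let $E_{ij}$ denote averaging over the cells of the $Q^{-i}\times Q^{-j}$ grid, which we call $(i,j)$-cells. Let $E_{\mathscr P}$ denote averaging over a partition $\mathscr P$.

LEMMA 4.1. *Let $n\ge3$ and let $w_0$ be a probability on $\{1,\dots,n-1\}$ with positive rational weights. There is an integer $Q_0$ such that, for each multiple $Q$ of $Q_0$, the unit square has a partition $\mathscr P$ into axis-parallel rectangles of area $Q^{-n}$ with the following property. For any $\kappa>0$ put*

$$\mathscr L=\{(i,j):i,j\ge1,\ w_0[i+1,n-j-1]\ge\kappa\}.$$

*Then $\|E_{\mathscr P}h\|^2\ge\kappa\|h\|^2$ for all $h$ in the sum of the ranges of the $E_{ij}$, $(i,j)\in\mathscr L$.*

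PROOF. Choose $d\ge2$ such that $d\,w_0(S)/w_0(S')$ is an integer for all nonempty sets $S,S'$, and put $Q_0=d^n$. Regard $(u,v)$ as a uniform random point with base $Q$ digits $u_1,u_2,\dots$ and $v_1,v_2,\dots$. Let $u_x^{(1)},\dots,u_x^{(n)}$ be the base $d$ digits of $u_x\bmod d^n$, and define $v_y^{(1)},\dots,v_y^{(n)}$ likewise. Put

$$Z_{xy}=\big(u_x^{(y)}+v_y^{(x)}\big)\bmod d.$$

We define a walk whose state is a pair $(x,y)$ together with a probability $w$ on $\{x,\dots,n-y\}$. It starts at $(1,1)$ with $w=w_0$ and stops when $x+y=n$. Before that it moves as follows.

- If $Z_{xy}<d\,w(n-y)/(w(x)+w(n-y))$, it transfers the mass at $x$ to $n-y$ and moves to $(x+1,y)$.
- Otherwise it transfers the mass at $n-y$ to $x$ and moves to $(x,y+1)$.

The average of the new weights $w^+$ over a uniform $Z_{xy}$ equals $w$. Any given history leading to $(x,y)$, and the move from there, are determined by the $(x,y)$-cell of the point. Hence the set of points whose walk ends at $(x,n-x)$ is a union of $(x,n-x)$-cells. These cells form $\mathscr P$.

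Put $h_{ij}=(E_{ij}-E_{i-1,j}-E_{i,j-1}+E_{i-1,j-1})h$ for $i,j\ge1$, where operators with a zero index are read as 0. Since $\mathscr L$ is closed under decreasing the indices, $h_{ij}=0$ outside $\mathscr L$. For $i\ge x$ and $j\ge y$ define

$$h_{ij}^{xy}=\sum_{\max(i',x)=i,\ \max(j',y)=j}h_{i'j'},\qquad p_{ij}=\begin{cases}\kappa,&(i,j)\in\mathscr L,\\w[i,n-j],&(i,j)\notin\mathscr L.\end{cases}$$

The functions $h_{ij}^{xy}$ are orthogonal on every $(x,y)$-cell. Consider

$$\Phi=\mathbb E\sum_{i\ge x,\,j\ge y}p_{ij}\,(h_{ij}^{xy})^2,$$

evaluated at the state reached after a given number of steps. Initially $\Phi=\kappa\|h\|^2$. At the end $w$ is the point mass at $x=n-y$, so $\Phi=\|E_{\mathscr P}h\|^2$. We show that no step decreases $\Phi$.

Let the step lead to $(x^+,y^+)$. By orthogonality on the $(x,y)$-cell, its effect on $\Phi$ is to replace the weight of $(h_{ij}^{xy})^2$ by the new weight of the index $(\max(i,x^+),\max(j,y^+))$. That weight is either $\kappa$ or $w^+[i,n-j]$, and it is the latter if $(i,j)\notin\mathscr L$.

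If $(i,j)\in\mathscr L$, the weight does not decrease, because points strictly between $x$ and $n-y$ still carry their original mass. If $(i,j)\notin\mathscr L$, there are three cases.

1. If $i>x$ and $j>y$, then $h_{ij}^{xy}=0$.
2. If $(i,j)=(x,y)$, the old and new weights are both 1.
3. If $i=x$ and $j>y$, then $h_{xj}^{xy}=\sum_{i'<x}h_{i'j}$ does not depend on $u_x$. The history leading to $(x,y)$ does not involve $u_x^{(y)}$. Integrating out this digit replaces $w^+$ by $w$, so the contribution to $\Phi$ is unchanged. The case $i>x$, $j=y$ is symmetric. □

LEMMA 4.2. *Let $\sigma,\varepsilon>0$ and $T\ge T_0(\sigma,\varepsilon)$. For every partition $\mathscr P$ of the unit square into axis-parallel rectangles of area at least $T^{\sigma-1}$, there is an orthonormal basis of $\mathbb R^T$ such that*

$$|D\operatorname{Op}h|_T\ge\|E_{\mathscr P}h\|-\varepsilon\|h\|\qquad\text{for all real }h\in L_2.$$

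PROOF. Fix a small $\tau>0$ and a real $C^\infty$ function $\varphi$, supported in $[0,1+\tau]$, with $\sum_k\varphi(x+k)^2=1$. For $S=I\times J\in\mathscr P$ let $N=\lfloor(1-2\tau)T|I|\rfloor$ and

$$z_{S,k}(t)=N^{-1/2}\varphi((t-t_0)/N)\,e(kt/N).$$

The integer $t_0$ is chosen so that the time pixels in the support lie in $I$. We admit those integers $k$ for which $2|k|/N$ lies in $J$ at distance at least $\tau|J|$ from its endpoints. For fixed $S$ these vectors are orthonormal, and their number lies between $(1-5\tau)T|S|$ and $T|S|$.

We have $N|J|\ge T^\sigma/2$. By Poisson summation, the discrete Fourier transform of $z_{S,k}$ is therefore $O(T^{-\infty})$ outside the frequency pixels contained in $\pm J$. Two different rectangles have disjoint time intervals or disjoint frequency intervals. So the Gram matrix of all the vectors differs from the identity by $O(T^{-\infty})$. Moreover, if $g=E_{\mathscr P}h$ takes the value $g_S$ on $S$, the definition of Op gives

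$$z_{S,k}^*\operatorname{Op}(g)z_{S,k}=g_S+O(T^{-\infty})\|g\|.$$

Replace each pair $z_{S,\pm k}$ by $\sqrt2$ times the real and imaginary parts of $z_{S,k}$. Orthonormalize with the inverse square root of the Gram matrix, which changes the vectors by $O(T^{-\infty})$, and complete them to a basis. Let $P_S$ be the projection onto the vectors coming from $S$. Then $G=\sum g_SP_S$ is diagonal in this basis, and

$$|G|_T\le\|g\|,\qquad\langle G,\operatorname{Op}g\rangle_T\ge(1-6\tau)\|g\|^2.$$

The adjoint $\operatorname{Op}^*$ is a contraction, so $\|\operatorname{Op}^*G-g\|^2\le12\tau\|g\|^2$. Consequently

$$\|g\|\,|D\operatorname{Op}h|_T\ge\langle G,\operatorname{Op}h\rangle_T\ge\|g\|^2-\sqrt{12\tau}\,\|g\|\,\|h\|.$$

It remains to take $12\tau\le\varepsilon^2$. □

PROOF OF THEOREM 2.1. Fix $n\ge3$. Move the mass of $\nu$ to the nearest of the points $1/n,\dots,(n-1)/n$. Change the weights by at most $1/n$ in total to make them positive and rational, and call the result $w_0$. Apply Lemma 4.1 with the least admissible $Q\ge T^{1/(n+1)}$. Then apply Lemma 4.2 with $\sigma=1/(n+2)$ and $\varepsilon=1/(2n)$.

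Given $h=\sum h_k$, put

$$\kappa=\min_k\nu[\alpha_k+5/n,\,1-\beta_k-5/n]-1/n.$$

We may assume $\kappa>0$, so that $\alpha_k,\beta_k\le1$. The indices $i_k=\lceil n\alpha_k\rceil+2$ and $j_k=\lceil n\beta_k\rceil+2$ satisfy $(i_k,j_k)\in\mathscr L$. By the Poincaré inequality on intervals,

$$\|h_k-E_{i_kj_k}h_k\|\le Q^{-i_k}\|\partial_uh_k\|+Q^{-j_k}\|\partial_vh_k\|\le2T^{-1/(n+1)}\|h_k\|.$$

Hence $h$ differs by at most $2T^{-1/(n+1)}(\log T)^{3/2}\|h\|$ from a function covered by Lemma 4.1. The two lemmas give $|D\operatorname{Op}h|_T\ge(\sqrt\kappa-1/n)\|h\|$ for $T\ge T_n$, where $T_n$ does not depend on $h$. This implies (2.1) with $\varepsilon_T=5/n$. Now let $n\to\infty$ sufficiently slowly with $T$. □

PROOF OF THEOREM 2.2. Put $\rho(k)=T^{-1}\sum_b|b'W_kb|^2$ for $k\in\mathbb Z_T^2$. By (4.1), $|b'W_{r,-s}b|=|b'W_{rs}b|$. The pairs $\phi_{\pm r,s}$ and $e(\pm ru)\chi_s(v)$ are orthonormal bases of the same complex space. Hence (4.1) also gives

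$$\iota_{rs}+\iota_{-r,s}\le4\rho(r,s). \tag{4.5}$$

Expand $bb'$ in the matrices $W_l$, and use $W_kW_lW_k^*=e((k_1l_2-k_2l_1)/T)W_l$ in the identity $|b'W_kb|^2=\operatorname{tr}(W_kbb'W_k^*bb')$. This yields

$$\rho(k)=\sum_lq(l)\,e((k_1l_2-k_2l_1)/T),\qquad q=\rho/T. \tag{4.6}$$

Taking $k=0$ shows that $q$ is a probability. Also $q\le1/T$.

Draw $b$ uniformly from $B_T$, and then draw $j,j'$ independently from $|\hat b|^2$, where $\hat b$ is the unitary discrete Fourier transform. By Parseval's identity in $l_2$, the law of $l_1$ under $q$ is that of $j'-j$. Since $b$ is real, it is also the law of $j'+j$. Since $B_T$ is an orthonormal basis, $j$ is uniform. Writing $|\cdot|$ for the distance to 0 in $\mathbb Z_T$, we obtain

$$2q\{|l_1|\le T/\log T\}\le1+P(|2j|\le2T/\log T)=1+o(1).$$

Let $\nu_T$ be the image of $2q$, restricted to this set, under $l\mapsto\log(1+|l_1|)/\log T$. Along a subsequence $\nu_T$ converges weakly to a measure of mass at most 1. Let $\nu$ be any probability dominating the limit.

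The average of the exponential in (4.6) over $k\in K_T$ is $O(1/\log T)$ unless

$$|l_1|\le T^{1-\beta}\log T\quad\text{and}\quad|l_2|\le T^{1-\alpha}\log T.$$

Among these $l$, those with $|l_1|\le T^\alpha/\log^2T$ number $O(T/\log T)$, so their $q$-mass tends to 0. The average of $2\rho$ over $K_T$ is therefore at most $\nu_T[\alpha-o(1),1-\beta+o(1)]+o(1)$. The portmanteau theorem and (4.5) complete the proof. □

The next lemma serves for both upper bounds. We write $f_V$ for the projection of $f$ on $V$.

LEMMA 4.3. *Suppose that $|D\operatorname{Op}h|_T^2\ge\kappa\|h\|^2$ on $V$, with $0<\kappa\le1$. Then*

$$\|\mathbb E\tilde f_V-f\|\le2\kappa^{-1/2}\big(|\Sigma-\operatorname{Op}f|_T+\|f-f_V\|\big).$$

*For a unit vector $\phi\in V$ we have $\langle\tilde f_V,\phi\rangle=T^{-1}X'GX$, where $G=D\operatorname{Op}h$ for some $h\in V$ with $\|h\|\le1/\kappa$, and $|G|_T^2\le1/\kappa$. Its variance is at most $2\|\Sigma\|_{\rm op}^2/(\kappa T)$.*

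PROOF. Let $S$ be the restriction of $D\operatorname{Op}$ to $V$. Then $\tilde f_V=(S^*S)^{-1}S^*(XX')$. The operator $(S^*S)^{-1}S^*$ has norm at most $\kappa^{-1/2}$ and maps $\operatorname{Op}f_V$ to $f_V$. This gives the bias bound. For the rest, take $h=(S^*S)^{-1}\phi$ and use $\operatorname{var}(X'GX)\le2\|\Sigma\|_{\rm op}^2\|G\|_F^2$. □

PROOF OF THEOREM 3.1. We first show, by the method of Theorem 3.1 of NvS, that

$$|\Sigma-\operatorname{Op}f|_T^2=O(\log T/T). \tag{4.7}$$

By Assumption 1(a), $u\mapsto A(u,\cdot)$ is a bounded path of bounded length in the algebra $BV$, normed by supremum plus variation. Let $\ell_t$ be its length over $[(t-1)/T,t/T]$. Let $c_t(s)$ be the mean over this interval of the $s$th Fourier coefficient of $f(u,\cdot)$. Then $c_t(s)$ and $\Sigma_{t,t-s}$ are $O(1/(1+|s|))$, and

$$|\Sigma_{t,t-s}-c_t(s)|\le\frac C{1+|s|}\sum_{|t'-t|\le|s|}\ell_{t'}.$$

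The squares of these differences sum to $O(1/(1+|s|))$ over $t$, and to $O(\log T)$ over $t$ and $s$. With $\operatorname{sinc}x=\sin x/x$,

$$\operatorname{Op}(f)_{t,t-s}=\sum_kc_t(s+kT)\operatorname{sinc}(\pi(s+kT)/T).$$

This is $c_t(s)+O(1/T)$ for $|s|\le T/2$. At a lag $|s|>T/2$, both matrices have $T-|s|$ entries, each $O(1/(T-|s|))$. This proves (4.7).

For a function $g$ of one variable, integration by parts shows that its wavelet coefficients at level $j$ have $\ell_1$-norm at most $C2^{-j/2}\|g\|_{BV}$. The path $u\mapsto f(u,\cdot)$ also has bounded length in $BV$. Applying the bound in each variable gives $\sum_{k_1,k_2}|\theta_I|\le C2^{-(j_1+j_2)/2}$, and hence $\|f-f_V\|^2=O(T^{\delta-1}\log T)$. Together with (3.3), either condition on $\vartheta$ gives $\|f-f_V\|^2=O(T^{-\vartheta})$.

The space $V$ is the orthogonal sum of $O(\log^2T)$ levels, each having a resolution with $\alpha+\beta\le1-\delta+o(1)$. By Theorem 2.1, Lemma 4.3 applies for large $T$ with

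$$\kappa=\tfrac12\inf\{\nu(J):J\subset[0,1]\text{ an interval of length }\delta/2\}>0.$$

Thus $\|\mathbb E\tilde f_V-f\|^2=O(T^{-\vartheta})$.

Write a function at a single level as $h=\sum_k\psi_{j_1k}(u)g_k(v)$. Op maps each summand to a diagonal matrix times a circulant matrix. By the Cauchy–Schwarz inequality,

$$\|\operatorname{Op}h\|_{\rm op}^2\le\Big\|\sum_k\psi_{j_1k}^2\Big\|_\infty\sum_k\|g_k\|_\infty^2\le C2^{j_1+j_2}\|h\|^2.$$

Summing over levels gives $\|D\operatorname{Op}h\|_{\rm op}\le CT^{(1-\delta)/2}\log T\,\|h\|$ on $V$.

Since $\|\Sigma\|_{\rm op}\le L$, the error $\xi_I=\langle\tilde f_V-\mathbb E\tilde f_V,\mu_I\rangle$ is a centered quadratic form in standard normal variables, whose matrix $M$ satisfies

$$\|M\|_F\le L(\kappa T)^{-1/2},\qquad\|M\|_{\rm op}=O(T^{-(1+\delta)/2}\log T).$$

The Hanson–Wright inequality [Rudelson and Vershynin (2013)] gives, for large $K$ and $T$,

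$$P(|\xi_I|>\lambda)\le2\exp\big(-c\min\{\lambda^2/\|M\|_F^2,\ \lambda/\|M\|_{\rm op}\}\big)\le T^{-2}.$$

Also $\mathbb E\xi_I^4=O(T^{-2})$. Soft thresholding of $\theta_I+\xi_I$ has error at most $\min\{|\theta_I|,2\lambda\}$ if $|\xi_I|\le\lambda$, and at most $2|\xi_I|$ otherwise. It is 1-Lipschitz, so the bias contributes only its squared norm, up to a constant. Therefore

$$\mathbb E\|\hat f-f\|^2\le C\sum_I\min\{\lambda^2,\theta_I^2\}+O(T^{-\vartheta}),$$

and (3.3) finishes the proof. □

PROOF OF PROPOSITION 3.1. Put $\zeta=1-1/p$. In both examples $A=\sqrt f$.

Suppose first that $N\ge T^{3/7}$, and let $w=N/T$. Let $g$ be the tent function of height $w^\zeta$ on $[0,w/2]$. The spectra $1+g(u)$ and $1+g(w-u)$ satisfy Assumption 1 for $(1,m)$. The reflection $t\mapsto N-t\pmod N$ of the first segment carries one series into the other and changes only the signs of the coefficients. The energies thus have the same law in both cases, and the maximal risk is at least

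$$cw^{1+2\zeta}\ge cT^{-(4+8\zeta)/7}.$$

Now let $N<T^{3/7}$, and choose $j$ with $3T^{3/7}\le2^j<6T^{3/7}$. Let $\psi_i(v)$, $0\le i<2^{j-1}$, be the normalized even parts of the 2-periodic Meyer wavelets at level $j$. By the symmetry of that wavelet they are orthonormal. Their Fourier coefficients vanish unless $2^j/3\le|s|\le2^{j+2}/3$. Put

$$f=1+\sum_{i<n}\theta_i\psi_i(v),\qquad|\theta_i|\le\eta2^{-j/2},\qquad\eta=T^{-1/7},\qquad n=\lfloor T^{1/7}2^{-j\zeta}\rfloor.$$

Then $\|f-1\|_\infty\le C\eta$ and $\|\partial_vf\|_p\le C\eta n^{1/p}2^{j\zeta}\le C$. The absolute covariances sum to at most $1+C\eta\sqrt n$. So Assumption 1 holds for $(m,1)$.

The Toeplitz matrix $\partial\Sigma/\partial\theta_i$ has $|\cdot|_T$-norm at most 1. It vanishes at lags below $N$, so $D$ annihilates it. By Proposition 2.1, $\mathcal I_i\le CT\eta^2=CT^{5/7}$. A rescaled smooth product prior has prior information $C2^j\eta^{-2}\le CT^{5/7}$. By (4.2), the risk is at least $cnT^{-5/7}\ge cT^{-(4+3\zeta)/7}$. Since $4+8\zeta=12-8/p$, the claim follows in both cases. □

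PROOF OF THEOREM 3.2. We recall the calculation of Pinsker (1980). Write $k=(r,s)$. Given $\sigma>0$, define $\Lambda$ by $\sigma^2\sum a_k(\Lambda-a_k)_+=L$, and put

$$\ell_k=(1-a_k/\Lambda)_+,\qquad\tau_k^2=\sigma^2(\Lambda/a_k-1)_+,\qquad\mathcal P(\sigma^2)=\sigma^2\sum\ell_k.$$

Then $\sum a_k^2\tau_k^2=L$ and $(\sigma^{-2}+\tau_k^{-2})^{-1}=\sigma^2\ell_k$. If $\sum a_k^2\theta_k^2\le L$, then

$$\sum(1-\ell_k)^2\theta_k^2+\sigma^2\sum\ell_k^2\le L\Lambda^{-2}+\sigma^2\sum\ell_k^2=\mathcal P(\sigma^2). \tag{4.8}$$

Riemann sums show that $\Lambda\sim c_1\sigma^{-\vartheta}$ and $\mathcal P(\sigma^2)\sim c_2\sigma^{2\vartheta}$ as $\sigma\to0$, with positive constants.

*Upper bounds.* Let $V$ be spanned by the $\phi_{rs}$ with $|r|\le T^\alpha\log T$ and $s\le T^\beta\log T$. Its elements have resolution $(\alpha+o(1),\beta+o(1))$, and $\|f-f_V\|^2=o(T^{-\vartheta})$ on $\Theta_T$. For $0<\kappa<\nu((\alpha,1-\beta))$, Theorem 2.1 and Lemma 4.3 show that $\tilde f_V$ has bias $o(T^{-\vartheta/2})$. Its coefficients have variances at most $\sigma^2=2(1+\eta_T)^2/(\kappa T)$. By (4.8), the estimator $1+\sum\ell_k\langle\tilde f_V-1,\phi_k\rangle\phi_k$ gives

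$$R_T(B_T^\nu)\le(1+o(1))\,\mathcal P(2/(\kappa T)). \tag{4.9}$$

For the full data, replace $D$ by the identity in the proof of Lemma 4.3. By (4.1) every $\kappa<1$ is then admissible, so $R_T\le(1+o(1))\mathcal P(2/T)$.

*A prior.* Take $\nu$ and the subsequence from Theorem 2.2. Fix $\kappa>\nu([\alpha,1-\beta])$ and a small $\varepsilon>0$. Put $\sigma^2=2/(\kappa T)$ and

$$\mathscr K=\{(r,s):r\ne0,\ s\ge1,\ \varepsilon\Lambda\le a_{rs}\le(1-\varepsilon)\Lambda\}.$$

Then $\#\mathscr K\asymp T^{1-\vartheta}$. On $\mathscr K$ we have $\tau_k^2\asymp1/T$, $r=O(T^\alpha)$ and $s=O(T^\beta)$.

Let $\theta_k=\tau_k\zeta_k$, where the $\zeta_k$ are i.i.d. and symmetric, with variance below 1 and Fisher information at most $1+\varepsilon$. We require their density to have a smooth, compactly supported square root; a smoothly truncated normal law will do. Use the model (3.2) with

$$g=\sum_{k\in\mathscr K}\theta_k\phi_k,\qquad A=1+g/2,\qquad f=1+g+g^2/4.$$

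Note that $\|g\|=O(T^{-\vartheta/2})$.

Let $\Gamma_h$ be the matrix with entries $(\Gamma_h)_{t,t-s}=\int_0^1h(t/T,v)\cos(\pi sv)\,dv$, for $1\le t\le T$ and $s\in\mathbb Z$. With sym denoting the symmetric part,

$$\Sigma=\Gamma_A\Gamma_A'=I+\operatorname{sym}(\Gamma_g\Gamma_1')+\tfrac14\Gamma_g\Gamma_g'. \tag{4.10}$$

For real $h$ in the span of $\{\phi_k:k\in\mathscr K\}$ we have $|\Gamma_h|_T=\|h\|$ and

$$|\operatorname{sym}(\Gamma_h\Gamma_1')-\operatorname{Op}h|_T=O(T^{-\vartheta/2})\|h\|. \tag{4.11}$$

To see (4.11), write $h=\sum h_{rs}e(ru)e^{-i\pi sv}$ and $H=\sum h_{rs}W_{rs}$. By (4.1), both $\operatorname{Op}h$ and $H'$ are within $O(T^{-\vartheta})\|h\|$ of $H$. The matrix $\Gamma_h\Gamma_1'$ is $H$ without the entries that wrap around. There are $O(T^\beta)$ of these at lag $s$, each with square at most $CT^\alpha\sum_r|h_{rs}|^2$. Since $\alpha+\beta=1-\vartheta$, this proves (4.11).

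Choose $L'$ with $L\operatorname{var}\zeta_k<L'<L$. Let $\mathscr G$ be the set of $\theta$ for which

$$\sum a_k^2\theta_k^2\le L',\qquad\|g\|_\infty\le T^{-\vartheta/3},\qquad\|\Gamma_g\|_{\rm op}\le T^{-\vartheta/3}.$$

Its complement has probability $O(T^{-\infty})$. For the first two conditions this follows from Hoeffding's inequality, used for the second on a grid of polynomial size. For the third, note that $\|\Gamma_{\phi_k}\|_{\rm op}\le2$, condition on the $|\theta_k|$, and apply the bound

$$P\Big(\Big\|\sum\pm M_k\Big\|_{\rm op}>x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2\sum\|M_k\|_{\rm op}^2}\Big)$$

for $d_1\times d_2$ matrices with independent random signs [Tropp (2012)]. Here $d_1+d_2=O(T)$.

Multiply the prior density by $(1-T\operatorname{dist}(\theta,\mathscr G))_+^2$ and renormalize. The prior information for $\theta_k$ is then at most $(1+\varepsilon+o(1))\tau_k^{-2}$. On the new support the three bounds hold with $L'+o(1)$ and $2T^{-\vartheta/3}$. The ellipsoid norm of $g^2$ is $O(\Lambda\|g\|_\infty\|g\|)=o(1)$. Together with (4.10) and (4.11), this shows that $(f,\Sigma)\in\Theta_T$ on the support, for large $T$.

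*Lower bounds.* By (4.10) and (4.11), $|\partial\Sigma/\partial\theta_k-\operatorname{Op}\phi_k|_T=o(1)$ uniformly. Proposition 2.1 gives $\mathcal I_k\le T(\iota_k+o(1))/2$. Since $\|f-1-g\|=o(T^{-\vartheta/2})$, (4.2) yields

$$R_T(B_T)\ge\frac1{1+2\varepsilon}\sum_{k\in\mathscr K}\big(T\iota_k/2+\tau_k^{-2}\big)^{-1}-o(T^{-\vartheta}).$$

Divide the range of $(|r|,s)$ into a bounded number of boxes with sides $\lceil\varepsilon'T^\alpha\rceil$ and $\lceil\varepsilon'T^\beta\rceil$. Discard those not contained in $\mathscr K$. As $\varepsilon'\to0$, both the discarded proportion of indices and the relative variation of $\tau_k$ on a box tend to 0. By Theorem 2.2, the mean of $\iota_k$ on each box is eventually below $\kappa$. Jensen's inequality on each box therefore bounds the last sum from below by $(1-o(1))\sigma^2\sum_{\mathscr K}\ell_k$. Letting $\varepsilon\to0$, we obtain

$$R_T(B_T)\ge(1-o(1))\,\mathcal P(2/(\kappa T)). \tag{4.12}$$

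The full data have information at most $(1+o(1))T/2$ for each $\theta_k$. The same argument with $\kappa=1$, which needs no subsequence, gives $R_T\sim\mathcal P(2/T)$. Finally $\mathcal P(2/(\kappa T))/\mathcal P(2/T)\to\kappa^{-\vartheta}$, so (4.12) and (4.9) prove (i) and (ii). □

PROOF OF THEOREM 3.3. For $\vartheta<1/3$ there are three disjoint closed intervals of length $\vartheta$ in $(0,1)$. One of them has $\nu$-measure at most $1/3$. By Theorem 3.2(i), the supremum is at least $3^\vartheta$. Letting $\vartheta\uparrow1/3$ gives the lower bound.

For the upper bound let $c=(\log3)/3$ and $H(x)=\exp(-c/x)$, with $H(0)=0$. We claim that

$$\sum H(x_i)\le1\qquad\text{for finitely many }x_i\ge0\text{ with }\sum x_i=1. \tag{4.13}$$

The ratio $H(x)/x$ increases up to $x=c$ and then decreases. Evaluating it at $c$, $c/2$, $1/3$ and $0.49$ shows that

- $H(x)\le1.005x$ for all $x$;
- $H(x)\le0.74x$ for $x\le c/2$;
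- $H(x)\le x$ for $x\le1/3$ and for $x\ge0.49$.

Moreover, $H$ is strictly convex on $[0,c/2]$ and concave on $[c/2,1]$. For a given number of terms, a maximizer in (4.13) can therefore be taken to consist of zeros, one value $z\in[0,c/2)$, and $k$ values equal to $(1-z)/k$. If $z\ge0.02$, the sum is at most $1.005(1-z)+0.74z<1$. If $z<0.02$, every value is at most $1/3$ or at least $0.49$, and the sum is at most 1. This proves (4.13).

Let $F(x)$ be the supremum of $\sum H(x_i)$ over finite families with $\sum x_i=x$. Then $F(0)=0$, and $F(1)=1$ by (4.13) and $H(1/3)=1/3$. Also $F(y)-F(x)\ge H(y-x)$ for $x<y$. Since $H$ is continuous, the Stieltjes measure $\nu$ of $F$ is a probability with $\nu((x,y))\ge H(y-x)$. In particular its support is $[0,1]$, so Theorem 3.1 applies to $B_T^\nu$. By Theorem 3.2(ii), for all $m_1,m_2,L>0$,

$$\limsup R_T(B_T^\nu)/R_T\le H(\vartheta)^{-\vartheta}=3^{1/3}.\qquad\square$$
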